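\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\score}{\mathrm{score}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{Committee Scoring Rules: A Short Proof That\\
Enlargement Monotonicity Characterizes Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Faliszewski, Skowron, Slinko, and Talmon proved that a committee
  scoring rule is committee-enlargement monotone if and only if it is
  separable. We give a short, self-contained proof of this theorem. It
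  compares size-$k$ committees directly with single candidates, needs
  no induction on $k$, and covers ties and degenerate rules. The main
  step is to subtract from an election its copy with two candidates
  swapped. We also give brief proofs of the same authors' results on
  weakly separable, decomposable, and representation-focused rules.
  The last of these requires an additional condition: the first
  position must be worth strictly more than the second.
\end{abstract}

\section{Introduction}

Committee scoring rules, introduced by Elkind et al.~\cite{efss},
extend positional scoring to elections with several winners. A voter
awards points to a committee according to the places that its members
occupy in his or her ranking, and the committees with the most points
win. The simplest such rules are the \emph{separable} ones, such as
SNTV and $k$-Borda. They score the candidates one by one, in a way that
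does not depend on the committee size $k$, and elect the best $k$.
Under a separable rule, adding a seat never forces anyone off the
committee. This property is called \emph{committee enlargement
monotonicity}, and it is a natural requirement for
shortlisting~\cite{bc,efss}.

The main result of Faliszewski, Skowron, Slinko, and Talmon~\cite{fsst}
matches classes of committee scoring rules with monotonicity axioms. It
has four parts, and by far the hardest one says that the separable
rules are the \emph{only} committee scoring rules that are
committee-enlargement monotone. Its proof is an induction on $k$. It
first treats constant scoring functions and locates the first position
at which the scores drop. It then compares ratios of score differences
along a path through all committee positions, and refutes any mismatch
using a chain of six elections with carefully chosen
multiplicities.\footnote{All our comparisons and theorem numbers refer
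to the February 2018 arXiv version of~\cite{fsst}.}

We prove the same theorem with two short lemmas. The aim is to show
that replacing a committee member $a$ with a candidate $b$ helps the
committee exactly if $b$ has a higher individual score than $a$. To
this end, we subtract from the election its copy with $a$ and $b$
swapped. This cancels the score of every other candidate, and of every
committee that contains both $a$ and $b$. If the two comparisons
disagree, then, after we suppress the irrelevant candidates, the
outcomes for sizes $1$ and $k$ already contradict the axiom.

To cover the whole main result of~\cite{fsst}, we also prove its other
three parts. Among committee scoring rules, non-crossing monotonicity
characterizes the weakly separable ones, and prefix monotonicity
implies decomposability. Top-member monotonicity and narrow-top
consistency together characterize those representation-focused rules
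that value the first position strictly more than the second (whenever
not all candidates are elected). This strictness condition is absent
from the original statement, and Example~\ref{ex:cc} shows that it is
needed. For these three parts we streamline the original arguments
rather than replace them.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:enl}
contains the new proof, and Section~\ref{sec:nc}, which is independent
of it, treats the remaining axioms. Sections~\ref{sec:related}
and~\ref{sec:concl} discuss earlier work and conclude.

\section{Multiwinner Elections and Committee Scoring Rules}
\label{sec:prelim}

\subsection{Preliminaries}

Let $C$ be a set of $m$ candidates and let $[m]=\{1,\ldots,m\}$. A
\emph{vote} is a ranking of $C$, and an \emph{election} is a finite
collection of votes. None of our axioms changes the candidate set, so
we fix $C$ and omit $m$ from the notation. The place of candidate $c$
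in vote $v$ is $\pos_v(c)$, with $1$ being the best. The
\emph{position} of a committee $W\subseteq C$ is
$\pos_v(W)=\{\pos_v(c): c\in W\}$. We view positions both as sets and
as increasing sequences.

A \emph{committee scoring function} $f_k$ assigns a nonnegative real
number to each $k$-element position, in such a way that
$f_k(i_1,\ldots,i_k)\ge f_k(j_1,\ldots,j_k)$ whenever $i_t\le j_t$ for
all $t$. In particular, replacing an element of a position with a
smaller unused one never decreases $f_k$. Constant functions are
allowed. Given a family $f=(f_k)_{k\in[m]}$, we put
\[
  \score_E(W)=\sum_{v\in E} f_{|W|}(\pos_v(W)),
  \qquad \score_E(c)=\score_E(\{c\}).
\]
For an election $E$ and a size $k$, the \emph{committee scoring rule}
$\calR_f$ outputs all size-$k$ committees of maximum score. We say that
these committees \emph{win}. A candidate $c$ wins if $\{c\}$ wins for
size~$1$.

\begin{definition}
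  A committee scoring rule is \emph{separable}, \emph{weakly
  separable}, \emph{decomposable}, or \emph{representation-focused} if
  it can be defined by a family in which $f_k(i_1,\ldots,i_k)$ equals,
  respectively,
  \[
    \sum_{t=1}^k\gamma(i_t),\qquad \sum_{t=1}^k\gamma_k(i_t),\qquad
    \sum_{t=1}^k\gamma_k^{(t)}(i_t),\qquad\text{or}\qquad
    \gamma_k(i_1),
  \]
  for some nonincreasing functions
  $\gamma,\gamma_k,\gamma_k^{(t)}\colon[m]\to\reals$.
\end{definition}

Adding a constant to a scoring function does not change the rule, so it
does not matter whether we require these functions to be nonnegative.

\subsection{Basic Features of Committee Scoring Rules}

We write $E+\lambda E'$ for the election that consists of $E$ and
$\lambda$ copies of $E'$. Three evident facts will be used throughout.
\begin{enumerate}
\item Let $U$ be the \emph{uniform election}, which contains each of
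  the $m!$ rankings once. In $U$, all committees of the same size have
  the same score.
\item If $\tau$ swaps two candidates, and $\tau v$ and $\tau W$ are the
  resulting vote and committee, then
  $\pos_{\tau v}(W)=\pos_v(\tau W)$.
\item Any $k$-element set can be turned into any other by exchanging
  one element at a time. Thus a function on $k$-element positions that
  is unaffected by such exchanges is constant.
\end{enumerate}

\section{Committee Enlargement Monotonicity and Separable Rules}
\label{sec:enl}

\begin{definition}[Elkind et al.~\cite{efss}]
  A rule is \emph{committee-enlargement monotone} if, in every election
  and for every $k<m$, each winning committee of size $k$ is contained
  in a winning committee of size $k+1$, and each winning committee of
  size $k+1$ contains a winning committee of size $k$.
\end{definition}

\begin{theorem}[{Faliszewski et al.~\cite[Theorem~4.7]{fsst}}]
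  \label{thm:main}
  A committee scoring rule is committee-enlargement monotone if and
  only if it is separable.
\end{theorem}

Applying the axiom repeatedly, we see that in every election and for
every $k$:
\begin{enumerate}
\item[(A)] each winning candidate belongs to a winning size-$k$
  committee;
\item[(B)] each winning size-$k$ committee contains a winning
  candidate.
\end{enumerate}
We use the axiom only through these two consequences.

Our first lemma lets us confine the contest to a chosen set of
candidates. For $X\subseteq C$, let $B_X$ be the election in which each
ranking $v$ occurs $\sum_{x\in X}(m-\pos_v(x))$ times. This number is
the Borda score of $X$ in $v$.

\begin{lemma}\label{lem:confine}
  If $k\le|X|$ and $f_k$ is not constant, then the winning size-$k$
  committees of $B_X$ are exactly the size-$k$ subsets of $X$.
\end{lemma}

\begin{proof}
  The size-$k$ subsets of $X$ tie by symmetry, so it suffices to show
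  that every size-$k$ committee $W\not\subseteq X$ loses. Choose
  $y\in W\setminus X$ and $x\in X\setminus W$, and let $\sigma$ swap
  $x$ and $y$. Pair each ranking $v$ that has $x$ above $y$ with
  $\sigma v$. The multiplicity of $v$ exceeds that of $\sigma v$ by
  $\pos_v(y)-\pos_v(x)$, so
  \begin{multline*}
    \score_{B_X}(\sigma W)-\score_{B_X}(W)\\
    =\sum_{v:\ x\text{ above }y}
    \bigl(\pos_v(y)-\pos_v(x)\bigr)
    \bigl(f_k(\pos_v(\sigma W))-f_k(\pos_v(W))\bigr).
  \end{multline*}
  Every term is nonnegative. As $f_k$ is not constant, it takes
  different values at some two positions $T\cup\{i\}$ and $T\cup\{j\}$,
  where $|T|=k-1$ and $i<j$. A ranking with $x$ in place $i$, $y$ in
  place $j$, and $W\setminus\{y\}$ in places $T$ contributes a positive
  term. Hence $\sigma W$ beats $W$.
\end{proof}

The second lemma is the heart of the proof.

\begin{lemma}\label{lem:exchange}
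  Let $\calR_f$ be committee-enlargement monotone. For every election
  $E$, every set $S$ of $k-1$ candidates, and all distinct
  $a,b\notin S$, the numbers
  \[
    D=\score_E(S\cup\{a\})-\score_E(S\cup\{b\})
    \quad\text{and}\quad
    d=\score_E(a)-\score_E(b)
  \]
  have the same sign (positive, zero, or negative).
\end{lemma}

\begin{proof}
  Suppose not. Interchanging the names $a$ and $b$ if necessary, we may
  assume that $D\ge 0\ge d$, with at least one inequality strict.

  Let $\tau$ swap $a$ and $b$. Form an election $E'$ by taking, for
  each vote $v$ of $E$, a copy of $U$ in which $\tau v$ is replaced
  with $v$. Up to an additive constant that depends only on $|W|$, the
  score of a committee $W$ in $E'$ is
  \[
    \score_E(W)-\score_E(\tau W).
  \]
  For the subsets of $X=S\cup\{a,b\}$ of sizes $k$ and $1$, this
  expression has the following values.
  \[
    \begin{array}{ccc|ccc}
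      \multicolumn{3}{c|}{\text{size }k} &
      \multicolumn{3}{c}{\text{size }1}\\
      S\cup\{a\} & S\cup\{b\} & \text{all others} &
      \{a\} & \{b\} & \text{all others}\\ \hline
      D & -D & 0 & d & -d & 0
    \end{array}
  \]
  Indeed, each of the other sets contains both of $a,b$ or neither, and
  so is fixed by $\tau$.

  For a sufficiently large integer $\lambda$, in the election
  $E'+\lambda B_X$:
  \begin{enumerate}
  \item[(i)] committee $S\cup\{a\}$ wins, and it wins uniquely if
    $D>0$;
  \item[(ii)] candidate $b$ wins, and it wins uniquely if $d<0$.
  \end{enumerate}
  To see (i), note that if $f_k$ is constant, then $D=0$ and every
  committee wins. Otherwise, by Lemma~\ref{lem:confine}, the copies of
  $B_X$ eliminate all committees not contained in $X$ and add the same
  amount to the remaining ones, so the table decides. The same argument
  for $f_1$ gives (ii).

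  If $D>0$, then (A) forces $b\in S\cup\{a\}$. If $d<0$, then (B)
  forces $b\in S\cup\{a\}$. Either way we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Call a committee a \emph{top committee} of $E$ if no outsider has a
  higher individual score than any one of its members. The separable
  rule with $\gamma=f_1$ outputs exactly the top committees. A top
  committee remains one when we add a best outsider or remove a worst
  member, so separable rules are committee-enlargement monotone.

  Conversely, let $\calR_f$ be committee-enlargement monotone, and fix
  $E$ and $k$. By Lemma~\ref{lem:exchange}, a committee that is not a
  top committee is improved by an exchange, and so it loses. Two top
  committees of size $k$ differ only in candidates that have the $k$-th
  highest score. Hence they are connected by exchanges of candidates
  with equal scores, and by Lemma~\ref{lem:exchange} they tie. Since
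  some committee wins, the winners are exactly the top committees. Thus
  $\calR_f$ is the separable rule with $\gamma=f_1$.
\end{proof}

\begin{example}
  Under Bloc, $f_k$ counts the committee members ranked in the first
  $k$ places. Let $C=\{a,b,c\}$ and $S=\{c\}$, and let $E$ consist of
  the vote $c\succ a\succ b$. Then $D=1$ and $d=0$. The election $E'$
  is $U$ with $c\succ b\succ a$ replaced by $c\succ a\succ b$. In $E'$
  all three candidates win for size~$1$, but $\{a,c\}$ is the only
  winner for size~$2$. So $b$ witnesses a violation of (A).
\end{example}

The original proof also determines the scoring functions themselves.
This is not needed for the theorem, but it is easy to recover.

\begin{corollary}\label{cor:affine}
  If $\calR_f$ is committee-enlargement monotone, then for each $k$
  there are $\alpha>0$ and $\beta\in\reals$ such that
  $f_k(I)=\alpha\sum_{i\in I}f_1(i)+\beta$ for all $k$-element
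  positions $I$.
\end{corollary}

\begin{proof}
  The case $k=m$ is trivial. Otherwise fix $S,a,b$ as in
  Lemma~\ref{lem:exchange}, and view $D$ and $d$ as linear forms in the
  multiplicities of the $m!$ rankings. Both vanish on $U$, and every
  integer vector becomes an election once we add enough copies of $U$.
  So $D$ and $d$ have the same sign on all integer vectors. They are
  linearly dependent, as otherwise the nonempty open cone $\{D>0>d\}$
  would contain an integer vector. Hence $D=\alpha d$ for some
  $\alpha>0$. Evaluating this on single votes shows that
  $f_k(I)-\alpha\sum_{i\in I}f_1(i)$ is unaffected by exchanging one
  element of $I$, and so it is constant.
\end{proof}

\begin{remark}
  The conclusions for a given size $k$ used only (A) and (B) for that
  $k$. If these two conditions hold in every election, then $\calR_f$
  elects exactly the top committees of size $k$, whatever it does for
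  the sizes between $1$ and $k$.
\end{remark}

\section{Non-crossing Monotonicity and Its Relaxations}
\label{sec:nc}

To \emph{shift} a candidate in a vote is to swap it with the candidate
directly above it. The proofs in this section rest on an observation of
Faliszewski et al.~\cite{fsst}: if we alter one vote of $U$ and two
committees of equal size both remain winning, then their scores have
changed by the same amount. Throughout the proofs we fix a size $k<m$,
as there is nothing to prove for $k=m$.

\subsection{Non-crossing Monotonicity and Weakly Separable Rules}

\begin{definition}[Elkind et al.~\cite{efss}]
  A rule is \emph{non-crossing monotone} if a winning committee remains
  winning whenever one of its members is shifted past a non-member in
  some vote.
\end{definition}

\begin{theorem}[{Faliszewski et al.~\cite[Theorem~4.1]{fsst}}]
  A committee scoring rule is non-crossing monotone if and only if it
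  is weakly separable.
\end{theorem}

\begin{proof}
  Under a weakly separable rule, shifting a member of $W$ from place
  $p$ past a non-member gains $\gamma_k(p-1)-\gamma_k(p)$ points for
  $W$, and no committee gains more.

  Conversely, let $\calR_f$ be non-crossing monotone. Shift the
  candidate in place $p\ge2$ in one vote of $U$. All committees that
  contain this candidate, but not the one it passes, remain winning.
  Hence
  \[
    h(p)=f_k(T\cup\{p-1\})-f_k(T\cup\{p\})\ge 0
  \]
  is the same for all $(k-1)$-element sets
  $T\subseteq[m]\setminus\{p-1,p\}$. Put $\gamma_k(i)=\sum_{p>i}h(p)$.
  Then $f_k(I)-\sum_{i\in I}\gamma_k(i)$ does not change when an
  element $p$ of $I$ is replaced with an unused $p-1$. Such steps lead
  from every $I$ to $(1,\ldots,k)$, so the difference is constant.
\end{proof}

\subsection{Prefix Monotonicity and Decomposable Rules}

\begin{definition}[Faliszewski et al.~\cite{fsst}]
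  A rule is \emph{$t$-prefix monotone} if a winning committee with at
  least $t$ members remains winning whenever, in some vote, each of its
  $t$ highest-ranked members is shifted once, starting from the
  highest. (For $t=0$ this always holds.) A rule is \emph{prefix
  monotone} if it is $t$-prefix monotone for all $t$.
\end{definition}

The original proof determines the effect of shifting the $t$-th member
for every placement of the first $t-1$ members. It is enough to do so
when they occupy the first $t-1$ places.

\begin{lemma}\label{lem:prefix}
  Let $t\in[k]$, and let $\calR_f$ be $(t-1)$-prefix monotone and
  $t$-prefix monotone. There is a nonincreasing function
  $\gamma_k^{(t)}\colon[m]\to\reals$ such that, for every position
  $(i_1,\ldots,i_k)$,
  \begin{equation}\label{eq:step}
    f_k(1,\ldots,t-1,i_t,\ldots,i_k)
    -f_k(1,\ldots,t,i_{t+1},\ldots,i_k)=\gamma_k^{(t)}(i_t).
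  \end{equation}
\end{lemma}

\begin{proof}
  Fix a vote of $U$ and a number $p$ with $t<p\le m-k+t$. Consider the
  committees in positions $(2,\ldots,t,p,Q)$ of this vote, where $Q$
  ranges over the increasing sequences of $k-t$ places below place $p$.
  They all have the same $t$ highest members. Shifting these $t$
  members moves the committees to positions $(1,\ldots,t-1,p-1,Q)$.
  Shifting only the first $t-1$ moves them to $(1,\ldots,t-1,p,Q)$. In
  each case all the committees remain winning, so their gain does not
  depend on $Q$. Neither, then, does the difference of the two gains,
  \[
    h_t(p)=f_k(1,\ldots,t-1,p-1,Q)-f_k(1,\ldots,t-1,p,Q)\ge0.
  \]
  Set $h_t(p)=0$ for all other $p\in[m]$, and let
  $\gamma_k^{(t)}(i)=-\sum_{p\le i}h_t(p)$. Summing over
  $p=t+1,\ldots,i_t$ with $Q=(i_{t+1},\ldots,i_k)$
  gives~\eqref{eq:step}.
\end{proof}

\begin{theorem}[{Faliszewski et al.~\cite[Theorem~4.3]{fsst}}]
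  Every prefix monotone committee scoring rule is decomposable.
\end{theorem}

\begin{proof}
  Sum~\eqref{eq:step} over $t\in[k]$. The left-hand side telescopes,
  and we obtain
  $f_k(i_1,\ldots,i_k)-f_k(1,\ldots,k)=\sum_{t=1}^k\gamma_k^{(t)}(i_t)$.
\end{proof}

\subsection{Top-Member Monotonicity and Representation-Focused Rules}

\begin{definition}[Faliszewski et al.~\cite{fsst}]
  A rule is \emph{top-member monotone} if it is $1$-prefix monotone. It
  is \emph{narrow-top consistent} if, whenever at most $k$ candidates
  are ranked first in some vote, every winning size-$k$ committee
  contains all of them.
\end{definition}

Theorem~4.5 of~\cite{fsst} states that these two axioms characterize
the representation-focused rules. One of its directions needs a
qualification.

\begin{example}\label{ex:cc}
  The $k$-Approval Chamberlin--Courant rule is representation-focused,
  with $\gamma_k(i)=1$ for $i\le k$ and $\gamma_k(i)=0$ otherwise. For
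  $k=2$ and the single vote $a\succ b\succ c$, the committee $\{b,c\}$
  wins. So this rule is not narrow-top consistent.
\end{example}

\begin{theorem}
  A committee scoring rule is top-member monotone and narrow-top
  consistent if and only if it is representation-focused with
  $\gamma_k(1)>\gamma_k(2)$ for all $k<m$.
\end{theorem}

\begin{proof}
  Consider a representation-focused rule with
  $\gamma_k(1)>\gamma_k(2)$. Shifting the highest member of $W$ from
  place $p$ gains $\gamma_k(p-1)-\gamma_k(p)$ points for $W$, and no
  committee gains more. A committee that contains all the first-ranked
  candidates receives $\gamma_k(1)$ from every vote, whereas any other
  receives at most $\gamma_k(2)$ from some vote. So both axioms hold.

  Conversely, let $\calR_f$ satisfy both axioms.
  Lemma~\ref{lem:prefix} with $t=1$ gives
  \[
    f_k(i_1,\ldots,i_k)=f_k(1,i_2,\ldots,i_k)+\gamma_k^{(1)}(i_1).
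  \]
  Let $W$ be the committee in position $(1,i_2,\ldots,i_k)$ of a vote
  $v$. Take $\lambda$ copies of $v$ and, for each member of $W$, one
  vote that ranks this member first. By narrow-top consistency, $W$
  wins for every $\lambda$. Letting $\lambda$ grow, we see that
  $f_k(1,i_2,\ldots,i_k)$ is the maximum value of $f_k$. So
  $f_k(i_1,\ldots,i_k)=\gamma_k(i_1)$, where $\gamma_k$ is
  $\gamma_k^{(1)}$ plus a constant. Finally, in an election with a
  single vote, the committee in position $(2,\ldots,k+1)$ must lose.
  Hence $\gamma_k(1)>\gamma_k(2)$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Faliszewski et al.~\cite{fsst}, and theirs
is the only earlier proof of Theorem~\ref{thm:main} that we know. We
keep two of its ideas: comparing committees that differ in one member,
and adding many copies of a symmetric election to focus on their union.
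Their focusing election puts each chosen candidate in the first place
in turn. Our Borda-weighted election $B_X$ plays the same role, and its
effect can be read from a single sum. The new step is the cancellation
in Lemma~\ref{lem:exchange}, which replaces their induction and their
chain of elections. In Section~\ref{sec:nc} the use of the uniform
election and the large-$\lambda$ argument are theirs. We add the
telescoping shortcut and the strictness condition. That separable rules
are committee-enlargement monotone, and that weakly separable rules are
non-crossing monotone, was shown by Elkind et al.~\cite{efss}.

Our tools are classical. Using the uniform election to give meaning to
negative numbers of voters goes back at least to Young~\cite{young},
and Skowron et al.~\cite{sfs} carry his approach over to committees.
Hansson and Sahlquist~\cite{hs} derive characterizations by combining
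permuted copies of an election. In the algebraic language of Daugherty
et al.~\cite{demo}, passing from $E$ to $E'$ amounts to applying the
element $1-\tau$ of the group algebra of the symmetric group. No result
from these papers is needed above.

Committee enlargement monotonicity has also been studied outside the
class of committee scoring rules. Barber\`a and Coelho~\cite{bc}
consider it for shortlisting, and Aziz et al.~\cite{alppr} show that it
is compatible with proportionality for solid coalitions. Dong and
Lederer~\cite{dl} discuss its consequences for scoring rules with
approval ballots.

\section{Conclusion}
\label{sec:concl}

Committee enlargement monotonicity forces a committee scoring rule to
be separable because any disagreement between $f_1$ and $f_k$ about a
single exchange can be isolated in one election. The proof only ever
compares sizes $1$ and $k$. It would be interesting to know what the
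axiom implies when it is imposed only between two larger sizes, such as
$k$ and $k+1$ for a fixed $k\ge2$.

\begin{thebibliography}{9}

\bibitem{alppr}
H.~Aziz, P.~Lederer, D.~Peters, J.~Peters, and A.~Ritossa.
Committee monotonicity and proportional representation for ranked
preferences. arXiv:2406.19689, 2024.

\bibitem{bc}
S.~Barber\`a and D.~Coelho.
How to choose a non-controversial list with $k$ names.
\emph{Social Choice and Welfare}, 31(1):79--96, 2008.

\bibitem{demo}
Z.~Daugherty, A.~K. Eustis, G.~Minton, and M.~E. Orrison.
Voting, the symmetric group, and representation theory.
\emph{American Mathematical Monthly}, 116(8):667--687, 2009.

\bibitem{dl}
C.~Dong and P.~Lederer.
Refined characterizations of approval-based committee scoring rules.
arXiv:2312.08799, 2023.

\bibitem{efss}
E.~Elkind, P.~Faliszewski, P.~Skowron, and A.~Slinko.
Properties of multiwinner voting rules.
\emph{Social Choice and Welfare}, 48(3):599--632, 2017.

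\bibitem{fsst}
P.~Faliszewski, P.~Skowron, A.~Slinko, and N.~Talmon.
Committee scoring rules: Axiomatic characterization and hierarchy.
arXiv:1802.06483, 2018. Journal version: \emph{ACM Transactions on
Economics and Computation}, 7(1), Article~3, 2019.

\bibitem{hs}
B.~Hansson and H.~Sahlquist.
A proof technique for social choice with variable electorate.
\emph{Journal of Economic Theory}, 13(2):193--200, 1976.

\bibitem{sfs}
P.~Skowron, P.~Faliszewski, and A.~Slinko.
Axiomatic characterization of committee scoring rules.
\emph{Journal of Economic Theory}, 180:244--273, 2019.

\bibitem{young}
H.~P. Young.
Social choice scoring functions.
\emph{SIAM Journal on Applied Mathematics}, 28(4):824--838, 1975.

\end{thebibliography}

\end{document}
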